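# The Backbone of the Travelling Salesperson: A Short Proof of Inapproximability

Claude

*Autonomous unpublished manuscript*

## Abstract

The backbone of a travelling salesperson problem consists of the edges shared by all its optimal tours. Kilby, Slaney and Walsh proved that, if P ≠ NP, no polynomial time procedure can guarantee to return a fixed fraction of a non-empty backbone while returning more correct edges than false ones. Their proof uses a chain of switching circuits. We give a short proof that needs only two copies of a graph and seven further cities. Under the same assumptions, it shows that not even one backbone edge can be guaranteed. This remains true for metric problems in which every distance is 2, 3 or 5.

## 1 Introduction

An optimization problem may have many optimal solutions, and the decisions on which they all agree form its backbone. The size of the backbone is related to the cost of search [Slaney and Walsh, 2001], and knowing part of it lets us simplify a problem before solving it [Climer and Zhang, 2002]. It is therefore natural to ask for a fast procedure that estimates the backbone, perhaps with some mistakes. For the symmetric travelling salesperson problem (TSP), Kilby, Slaney and Walsh showed that this is intractable if P ≠ NP and the mistakes must be in the minority [Kilby et al., 2005a, Theorem 2].

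In this paper, we give a simpler proof of their theorem. The idea is to provide a few "joker" cities which can link any two paths for free. When there is a joker to spare, it can be inserted almost anywhere in an optimal tour, and the backbone shrinks to one designated edge. When jokers are scarce, that edge leaves the backbone and another enters it. The only outside result we use is that deciding whether an undirected graph has a Hamiltonian path is NP-complete [Garey and Johnson, 1979].

## 2 Backbones

A TSP problem is a complete undirected graph on a set of cities, with an integer cost on each edge. A *tour* is a cycle that visits every city once, and it is *optimal* if its total cost is least. The *backbone* is the intersection of the edge sets of the optimal tours. A problem is *metric* if its costs are positive and obey the triangle inequality.

All tours have the same number of edges, so adding a constant to every cost leaves the backbone unchanged. We will use one negative cost for convenience, and then remove it in this way.

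A *path cover* of a graph is a set of vertex-disjoint paths that together contain every vertex. A single vertex counts as a path. A Hamiltonian path is thus a cover by one path.

## 3 Computing the Backbone

The backbone is hard to compute even if we are handed two edges and told that exactly one of them belongs to it.

**Theorem 1** *From a graph G with n ≥ 1 vertices, we can construct in polynomial time a metric TSP problem with 2n + 7 cities and costs in {2, 3, 5}, and two edges e and f, such that:*

*(a) if G has a Hamiltonian path, the backbone is exactly {e};*

*(b) otherwise, the backbone contains f but not e.*

**Proof:** Let H be the disjoint union of two copies of G and a single edge f = uv. The cities are the vertices of H and five *jokers* a, b, c, d, z. The costs are as follows:

- the edge e = ab costs −1;
- an edge joining two non-adjacent vertices of H costs 2;
- every other edge costs 0.

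(a) Let P and P′ be Hamiltonian paths of the two copies of G. The cycle

$$C:\quad a,\ b,\ P,\ c,\ P',\ d,\ u,\ v,\ a$$

costs −1 and visits every city except z. Inserting z into any edge of C other than e gives a tour of cost −1. As e is the only negative edge, these tours are optimal and every optimal tour contains e.

No other edge is common to all these tours. Any other edge of C disappears when z is inserted into it. No edge at z is common to the tour with z between u and v and the tour with z between b and P. The backbone is therefore {e}.

(b) Let p be the least size of a path cover of H. Each copy of G needs at least two paths and f needs one, so p ≥ 5. Arrange the paths of a least cover in a circle, and put the five jokers into five different gaps between them. Each of the other gaps costs at most 2, so this tour costs at most 2(p − 5).

Now take any tour. Deleting its jokers and its edges of cost 2 leaves a cover of H by some number q ≥ p of paths. Of the q gaps between these paths, some number r ≤ 5 contain jokers, and each of the others is one edge of cost 2. The tour thus costs at least 2(q − r) − 1.

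If the tour contains e, two jokers share a gap, so r ≤ 4. If it omits f, then u and v are one-vertex paths which could be joined to give a smaller cover, so q ≥ p + 1. In either case q − r ≥ p − 4, and the tour costs at least

$$2(p-4)-1 \;>\; 2(p-5).$$

Hence every optimal tour omits e and contains f.

Finally, add 3 to every cost. The costs now lie in {2, 3, 5}, and only e costs 2. Any two sides of a triangle total at least 5, so the problem is metric. ∎

Asking about e shows that deciding whether an edge is in the backbone is NP-hard, and asking about f shows that it is coNP-hard. Both reductions are many-one, so this decision problem is not in NP unless NP = coNP.

## 4 Approximating the Backbone

An approximation procedure takes a TSP problem with backbone B and returns a set of edges R as an estimate of B. We consider the two kinds of procedure studied in [Kilby et al., 2005a].

### 4.1 Sound approximation

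A procedure is *sound* if R ⊆ B always holds. On the problems of Theorem 1, a sound and non-empty answer contains e exactly when G has a Hamiltonian path. So, if P ≠ NP, no sound polynomial time procedure finds an edge of every non-empty backbone.

### 4.2 Unsound approximation

The main theorem allows false edges, provided they are outnumbered. A procedure is a *majority-approximation* if

$$|R \cap B| \;>\; |R \setminus B|$$

whenever B is non-empty. Nothing is required when B is empty.

**Theorem 2** *If P ≠ NP, there is no polynomial time majority-approximation procedure, even for metric problems with costs in {2, 3, 5}. In particular, there is none that guarantees a fixed fraction α of the backbone, or just one edge of a non-empty backbone.*

**Proof:** Given a graph G, run such a procedure on the problem of Theorem 1. The backbone is non-empty in both cases, so R contains a backbone edge. If G has a Hamiltonian path, the only backbone edge is e. One correct edge leaves no room for a false one, so R = {e}. If G has no Hamiltonian path, e is not a backbone edge, so R ≠ {e}. Testing whether R = {e} therefore decides the Hamiltonian path problem in polynomial time, and P = NP. ∎

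## 5 Related Work

Kilby, Slaney and Walsh gave the only earlier proof of the majority-approximation theorem that we know of [Kilby et al., 2005a]. They state it for a fixed fraction α, without our restriction on the costs, and remark that similar arguments cover a single edge. We owe to them the plan of reducing from Hamiltonian path so that the two answers give disjoint, non-empty backbones. The use of ties between optimal tours to keep unwanted edges out of the backbone is also theirs.

Their construction has 16(n − 1) + 1 cities and costs as large as n². It supplies a fallback tour for graphs with no Hamiltonian path between two designated vertices. This is done by wiring together n − 1 switch circuits, each with 15 nodes and three smaller connector gadgets. Its correctness depends on how a tour can cross each circuit, and on how the circuits interact. Our proof has no circuits to check. One spare joker does the work of all the connectors, and a count of paths replaces the switches and the fallback tour.

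The ingredients of our construction are standard. Adding a city at distance zero from all others is the usual way to turn a path problem into a tour problem, and taking disjoint copies is the usual way to widen an additive gap. The link between tours and path covers is familiar from the TSP with distances one and two [Papadimitriou and Yannakakis, 1993].

Papadimitriou and Steiglitz showed that the Hamiltonian cycle problem stays NP-complete when a Hamiltonian path is supplied [Papadimitriou and Steiglitz, 1977]. De Biasi uses a related construction to show that recognising an optimal tour is coNP-complete [De Biasi, 2014]. The coNP-hardness noted in Section 3 can also be read off from these constructions, and we claim no novelty for it.

Feige, Langberg and Nissim, and later Sheldon and Young, studied the hardness of coming close in Hamming distance to a solution of an NP-complete problem [Feige et al., 2000; Sheldon and Young, 2013]. Their target is any one solution, whereas ours is the part common to all optimal solutions. The complexity of backbones in satisfiability is treated in [Kilby et al., 2005b] and [Hemaspaandra and Narváez, 2017].

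## 6 Conclusion

We have given a short proof that, assuming P ≠ NP, the TSP backbone has no polynomial time majority-approximation. The reduction adds seven cities to two copies of a graph, produces a metric problem with at most three distinct distances, and calls the approximation procedure once. It does rely on the strict majority in the original definition. On our problems, the answer {e, f} is always exactly half correct, so procedures that tolerate more false edges would need a further argument.

## References

[Climer and Zhang, 2002] S. Climer and W. Zhang. Searching for backbones and fat: A limit-crossing approach with applications. In *Proc. of 18th National Conf. on AI*, 2002.

[De Biasi, 2014] M. De Biasi. Minimal TSP tour is coNP-complete. arXiv:1403.3431, 2014.

[Feige et al., 2000] U. Feige, M. Langberg, and K. Nissim. On the hardness of approximating NP witnesses. In *Proc. of APPROX 2000*. Springer, 2000.

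[Garey and Johnson, 1979] M.R. Garey and D.S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W.H. Freeman, 1979.

[Hemaspaandra and Narváez, 2017] L.A. Hemaspaandra and D.E. Narváez. Existence versus exploitation: The opacity of backdoors and backbones under a weak assumption. arXiv:1706.04582, 2017.

[Kilby et al., 2005a] P. Kilby, J. Slaney, and T. Walsh. The backbone of the travelling salesperson. In *Proc. of 19th IJCAI*, pages 175–180, 2005.

[Kilby et al., 2005b] P. Kilby, J. Slaney, S. Thiébaux, and T. Walsh. Backbones and backdoors in satisfiability. In *Proc. of 20th National Conf. on AI*, 2005.

[Papadimitriou and Steiglitz, 1977] C.H. Papadimitriou and K. Steiglitz. On the complexity of local search for the traveling salesman problem. *SIAM Journal on Computing*, 6(1):76–83, 1977.

[Papadimitriou and Yannakakis, 1993] C.H. Papadimitriou and M. Yannakakis. The traveling salesman problem with distances one and two. *Mathematics of Operations Research*, 18(1):1–11, 1993.

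[Sheldon and Young, 2013] D. Sheldon and N.E. Young. Hamming approximation of NP witnesses. *Theory of Computing*, 9, 2013. arXiv:1208.0257.

[Slaney and Walsh, 2001] J. Slaney and T. Walsh. Backbones in optimization and approximation. In *Proc. of 17th IJCAI*, 2001.
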